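# Differentiable Annealed Importance Sampling With a Learned Schedule Collapses to One Mode After log log N Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zenn & Bamler (2024) show that differentiable annealed importance sampling (DAIS) with many perfect, equally spaced transitions fits its initial distribution by minimizing the symmetrized Kullback-Leibler divergence to the target. Their algorithm, however, learns the annealing schedule. We show that neither the theorem nor the mass coverage it suggests extends to learned schedules. On every Gaussian mixture with a shared covariance, and with enough transitions, the optimal Gaussian initial distribution stays within bounded divergence of a single component. The bound does not depend on the dimension, the separation $D$ of the modes, or the number of particles $N$. For two modes, $K_*\approx\log_2\min\{\log N,D\}$ transitions suffice, and this threshold is sharp to first order. Above it, the optimum converges to the heavier component, and we determine the optimal gap with its leading constant.

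## 1 Introduction

Annealed importance sampling (AIS) (Neal, 2001) moves $N$ particles through $K$ transitions from an initial distribution $q$ to a target $p$. DAIS (Geffner & Domke, 2021; Zhang et al., 2021) learns $q$ by maximizing the resulting lower bound on the log normalization constant. Zenn & Bamler (2024) propose keeping the learned $q$ as a compact approximate posterior, a method they call $\mathrm{DAIS}_0$.

Their proposal rests on a theorem. For perfect transitions, $N=1$, and an equally spaced schedule, the gap of the bound is $J(q,p)/(2K)$ to leading order in $1/K$, where

$$J(q,p):=D_{\mathrm{KL}}(q\,\|\,p)+D_{\mathrm{KL}}(p\,\|\,q).$$

The second term heavily penalizes a missed mode. One therefore expects $q$ to cover more mass as $K$ grows. Their experiments use $N>1$ and learn the schedule together with $q$, so we ask: "Does the penalty for a missed mode survive in that setting?"

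It does not, even with perfect transitions. A learned schedule recovers all missed modes at a cost that does not depend on how far away they are. Starting near one mode then becomes optimal. We prove three results.

- **Collapse.** For any number of modes, the optimal $q$ has bounded divergence from one component once $K\ge(1+\epsilon)K_*$, with $K_*$ defined in Equation (2) (Theorem 4.1).
- **The exact optimum.** For two distant modes with larger weight $w_1$, the optimal $q$ converges to a component. For many transitions, the optimal gap is asymptotically $2\arccos^2\!\sqrt{w_1}\,/\,(N(K-K_*))$ (Theorem 4.2).
- **Sharpness.** With slightly fewer than $K_*$ transitions, the optimal Gaussian does not collapse (Theorem 4.3).

Adding transitions can thus *cause* mode collapse, and preventing it takes a number of particles that is doubly exponential in $K$.

## 2 Related Work

**Optimal Schedules.** For $N=1$ and $K\to\infty$, the best schedule has gap $L^2/(2K)$, where $L$ is the Fisher length of the path (Grosse et al., 2013; see also Gelman & Meng, 1998; Crooks, 2007). Syed et al. (2024) develop the corresponding theory for the variance with $N$ particles, and Patel et al. (2026) treat imperfect transitions. These analyses keep the initial distribution fixed. We optimize over it, and our bounds are uniform in $N$, $K$, and the target. They include schedules with steps too long for the Fisher approximation, which account for the term $K_*$. Our construction is related to the short cooling schedules of Štefankovič et al. (2009), who also control the second moment of each step.

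**Importance Weighted Bounds.** Domke & Sheldon (2018) give the gap for $N\to\infty$ and a fixed proposal. Daudel et al. (2023) show that this limit can be uninformative in high dimensions. We use bounds that hold for every $N$.

**Mode Collapse.** Soletskyi et al. (2024) and Sheng et al. (2025) analyze collapse under the reverse KL divergence. Fogliani et al. (2026) show that annealing the target during training mitigates it. Surjanovic et al. (2022) observe that adapting the reference of parallel tempering can lose modes. Geometric paths are known to shift mass between modes abruptly (Máté & Fleuret, 2023; Chehab et al., 2025). We show that a learned schedule exploits this effect, so that collapse occurs at the global optimum of the annealed bound.

## 3 Annealed Bounds With a Learned Schedule

**The Gap.** The gap does not depend on the normalization of the target, so we take $p$ normalized. The geometric path is

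$$\pi_\beta:=q^{1-\beta}p^\beta/Z(\beta),\qquad Z(\beta):=\int q^{1-\beta}p^\beta,\qquad \psi:=\log Z.$$

A schedule is a sequence $0=\beta_0\le\dots\le\beta_K=1$, in which a repeated value is an idle step. *Perfect transitions* produce independent samples $z_k\sim\pi_{\beta_k}$. One particle has weight

$$W=\prod_{k=1}^K W_k,\qquad W_k:=\frac{\pi_{\beta_k}(z_{k-1})}{\pi_{\beta_{k-1}}(z_{k-1})}.$$

Writing $\overline W$ for the average of $N$ independent copies, the gap is

$$\Delta(q,\beta)=G_N(W):=-\mathbb E\log\overline W.\tag{1}$$

**The Targets.** Let $p=\sum_{i=1}^M w_ip_i$ on $\mathbb R^d$, with $M\ge2$, $p_i=\mathcal N(\mu_i,\Sigma)$, and $w_1\ge\dots\ge w_M>0$. By affine invariance we set $\Sigma=I$. Define

$$D:=\tfrac12\max_{i,j}\|\mu_i-\mu_j\|^2,\qquad T:=2+\min\{(\log N)^{M-1},D\},\qquad K_*:=\log_2T.\tag{2}$$

**The Variational Problem.** Let $\mathcal Q$ be any family of nondegenerate Gaussians that contains the components. Let $\Delta^*$ be the infimum of $\Delta(q,\beta)$ over $q\in\mathcal Q$ and all schedules.

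## 4 Analyzing the Learned Initial Distribution

### 4.1 A Learned Schedule Selects a Single Mode

**Theorem 4.1.** *For each $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and the mixture weights, such that the following hold.*

*(a) For all $N$, $K$, Gaussians $q$, and schedules $\beta$,*
$$\min_i J(q,p_i)\le\exp\bigl(C\,(1+NK\Delta(q,\beta))\bigr).$$

*(b) If $K\ge(1+\epsilon)K_*$, then some schedule has $\Delta(p_1,\beta)\le C/(NK)$.*

*Hence, for $K\ge(1+\epsilon)K_*$, every pair with $\Delta(q,\beta)\le2\Delta^*$ satisfies $\min_iJ(q,p_i)\le e^{C+2C^2}$.*

*Proof.* See Appendix B. ∎

In particular, the covariance of $q$ is within a constant factor of that of one component. Along the line through the two most distant modes, $q$ therefore underestimates the variance of $p$ by a factor of order $D$. For $K\ge(1+\epsilon)\log_2(2+D)$, this holds for every $N$.

### 4.2 The Optimum for Two Modes

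In the next two theorems, $M=2$ and the weights are fixed. We consider sequences of problems with $D\to\infty$ and arbitrary dimensions.

**Theorem 4.2.** *Suppose that $q\in\mathcal Q$ and $\Delta(q,\beta)\le(1+o(1))\Delta^*$.*

*(a) If $N$ and $K$ are fixed, then $\min_iJ(q,p_i)\to0$.*

*(b) If $K\to\infty$ and $K\ge(1+\epsilon)K_*$, with $N$ arbitrary, then $\min_{i:\,w_i=w_1}J(q,p_i)\to0$ and*
$$\Delta^*=\frac{2\arccos^2\!\sqrt{w_1}+o(1)}{N\,(K-K_*)}.\tag{3}$$

*Proof.* See Appendix D. ∎

The number $2\arccos\sqrt{w_1}$ is the Fisher-Rao distance between the weight vectors $(1,0)$ and $(w_1,w_2)$. The locations of the modes enter Equation (3) only through $K_*$.

**Intuition for the Threshold.** Start at $q=p_1$. For small $t$, the second mode has mass of roughly $e^{-Dt}$ under $\pi_{1-t}$. One step with bounded weight variance can raise a mass $\alpha$ to about $\sqrt\alpha$, which halves $t$. Masses below $1/N$ can be skipped at a cost of order $1/N$. Reaching constant mass from $\max\{1/N,e^{-D}\}$ thus takes about $K_*$ steps. The other $K-K_*$ steps adjust the mode weights.

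### 4.3 The Threshold Is Sharp

Let $q_+:=\mathcal N\bigl(\mu_1,\,I+(\mu_2-\mu_1)(\mu_2-\mu_1)^\top\bigr)$. This distribution is factorized if the modes differ in one coordinate.

**Theorem 4.3.** *Suppose that $q_+\in\mathcal Q$ and $K_*-K-\log_2\log D\to\infty$. Then every sequence with $q\in\mathcal Q$ and $\Delta(q,\beta)\le2\Delta^*$ satisfies $\min_iJ(q,p_i)\to\infty$.*

*Proof.* See Appendix E. ∎

For example, let $D=\log N\to\infty$. With $(1-\epsilon)\log_2\log N$ transitions, the optimum diverges from both components. With $(1+\epsilon)\log_2\log N$ transitions, it converges to one of them.

**Limitations.** Like the theorem of Zenn & Bamler (2024), our results assume perfect transitions. They show that the equal spacing in that theorem cannot be dropped, but they do not describe slowly mixing kernels or local optima of training. We have not optimized the constants, and we prove sharpness only for two modes and families containing $q_+$.

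## 5 Application to the Bimodal Benchmark

Zenn & Bamler (2024, Section 5.1) fit factorized Gaussians to $\frac12\mathcal N(\mathbf 0,I/16)+\frac12\mathcal N(\mathbf 1,I/16)$, for which $D=8d$. Let $d\to\infty$. Theorem 4.2 applies for any fixed $N$ and $K$. It also applies for arbitrary $N$ once $K\ge(1+\epsilon)\log_2(2+8d)$, and then $\Delta^*\sim\pi^2/(8N(K-K_*))$. In both cases the learned marginal variances tend to $1/16$, while the true value is $5/16$.

The learned $q$ does not minimize the symmetrized KL divergence even approximately. If $p_{i'}$ is the missed component, then

$$J(q,p)\ge\tfrac12D_{\mathrm{KL}}(p_{i'}\|q)-\log2=(4+o(1))\,d.$$

In contrast, $q^\circ=\mathcal N(\frac18\mathbf 1,\frac3{16}I)$ has

$$J(q^\circ,p)\le D_{\mathrm{KL}}(q^\circ\|p_1)+\log 2+\tfrac12\textstyle\sum_iD_{\mathrm{KL}}(p_i\|q^\circ)=\tfrac{11}6d+\log2 .$$

## 6 Conclusion

Under perfect transitions, the large penalty that DAIS puts on a missed mode comes from holding the schedule fixed. Learning the schedule removes this penalty after a number of transitions that is doubly logarithmic in the number of particles. If the initial distribution is to serve as an approximate posterior, this is a reason to fit it under a fixed schedule.

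## A Bounds on the Gap for Every $N$

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines. They never depend on $d$, $D$, $N$, or $K$. We set $\kappa:=\log(1/w_M)\ge\log M$.

We use a one-sided Rosenthal inequality. For independent centered $Y_k$,

$$\mathbb E\Bigl(\sum Y_k\Bigr)_+^3\le3\Bigl(\sum\mathbb EY_k^2\Bigr)^{3/2}+\sum\mathbb E(Y_k)_+^3.\tag{4}$$

It follows by adding one term at a time, using $(s+y)_+^3\le s_+^3+3s_+^2y+3s_+y^2+y_+^3$.

**Lemma A.1.** *Let $W>0$ have mean one, and let $B:=-\log\mathbb E\sqrt W$.*

*(a) Dropping an independent mean-one factor from $W$ does not increase $G_N$.*

*(b) For bounded, centered $g\not\equiv0$,*
$$2G_N(W)\ge\frac{(\mathbb E Wg)^2}{(2N-1)\,\mathbb Eg^2+\mathbb EWg^2}.$$

*(c) $G_N(W)\ge B/(16N)$.*

*(d) If $\mathbb EW^3<\infty$, then $G_N(W)\ge\operatorname{Var}W/(2N)-\mathbb E(W-1)^3/(3N^2)$.*

*(e) If $W\ge w_1$, then $G_N(W)\le\operatorname{Var}W/(2w_1N)$, and also*
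$$G_N(W)\le\frac{\operatorname{Var}W}{2N}+\frac CN\Bigl((\operatorname{Var}W)^{3/2}+\mathbb E(1-W)_+^3\Bigr).$$

*Proof.* Part (a) is the conditional Jensen inequality. For the rest, write $G_N=\mathbb E\varphi(\overline W)$ with $\varphi(x)=x-1-\log x=\int_1^x\frac{u-1}u\,du$. Then

$$\frac{(x-1)^2}{2(1+x)}\le\varphi(x)\le\frac{(x-1)^2}{2\min\{1,x\}}.\tag{5}$$

(b) We argue as in the Hammersley-Chapman-Robbins bound. Let $S$ be the sum of the $N$ copies of $g$. Then $\mathbb E(\overline W-1)S=\mathbb EWg$, and $\mathbb E(1+\overline W)S^2$ equals the denominator in (b). Apply Cauchy-Schwarz and (5).

(c) Suppose first that $B\le1$. Take $f=(W-1)/(W+1)$ and $g=f-\mathbb Ef$. The number $a:=\mathbb EWg=\mathbb E(W+1)f^2$ satisfies
$$2\ge a\ge\mathbb E(\sqrt W-1)^2=2(1-e^{-B})\ge B.$$
Since $\mathbb EWg^2\le\mathbb EWf^2+a^2$, the denominator in (b) is at most $3Na$. Hence $G_N\ge B/(6N)$.

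If $1\le B\le N$, take $g=\mathbf 1\{W>1\}-\mathbb P(W>1)$. Then $\mathbb EWg=1-\mathbb E\min\{W,1\}\ge1-e^{-1}$. Also $\mathbb Eg^2\le e^{-B}\le1/B$ and $\mathbb EWg^2\le1\le N/B$. Hence $G_N\ge(1-e^{-1})^2B/(6N)\ge B/(16N)$.

If $B\ge N$, Jensen's inequality and subadditivity of the square root give $G_N\ge-2\log\mathbb E\,\overline W^{1/2}\ge2B-\log N\ge B$.

(d) Use $\log(1+u)\le u-u^2/2+u^3/3$ for $u>-1$.

(e) The first bound follows from (5). For $x\ge w_1$, (5) also gives $\varphi(x)\le(x-1)^2/2+(1-x)_+^3/(2w_1)$. Now apply (4). ∎

## B Proof of Theorem 4.1

### B.1 A Small Gap Forces Collapse

Let $Z_i$, $\psi_i$, and $\pi^i_\beta$ refer to the path from $q$ to the single component $p_i$, and put $\psi_{\max}=\max_i\psi_i$. For $\beta\in[0,1]$ we have $w_Mp_i^\beta\le p^\beta\le\sum_jp_j^\beta$. Thus $|\psi-\psi_{\max}|\le\kappa$.

For convex $f$, define
$$b_f[a,a']:=\frac{f(a)+f(a')}2-f\Bigl(\frac{a+a'}2\Bigr)=\frac12\int_a^{a'}\min\{x-a,a'-x\}\,f''(dx).$$
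The integral shows that splitting an interval does not increase the total of $b_f$. Moreover, $e^{-b_\psi[a,a']}=\int\sqrt{\pi_a\pi_{a'}}$, so $B=\sum_kb_\psi[\beta_{k-1},\beta_k]$.

**Counting Long Intervals.** Call a subinterval of $[0,1]$ *long* if $b_{\psi_{\max}}\ge2\kappa+1$ on it. This implies $b_\psi\ge1$. Let $n$ be the largest number of non-overlapping long intervals, and insert their endpoints into the schedule. The refined schedule has at most $K+2n$ steps.

For each step, let $\theta$ be the angle between $\sqrt{\pi_a}$ and $\sqrt{\pi_{a'}}$ in $L^2$, so that $b_\psi=-\log\cos\theta\ge\theta^2/2$. By the triangle inequality, the angles sum to at least $n\arccos(1/e)\ge n$. Cauchy-Schwarz and Lemma A.1(c) give

$$16N\Delta\ge B\ge\frac{n^2}{2(K+2n)}\ge\frac n{6K}.\tag{6}$$

**Bounding the Divergence.** Write $q=\mathcal N(m,S)$. Let $s_j$ be the eigenvalues of $S$, and let $u_{ij}$ be the coordinates of $\mu_i-m$ in an orthonormal eigenbasis. With $\tau_j=1-\beta+\beta s_j$, Gaussian integration gives
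$$\psi_i=\tfrac12\sum_j\bigl[\beta\log s_j-\log\tau_j-\beta(1-\beta)u_{ij}^2/\tau_j\bigr].$$
Therefore

$$\psi_i''=\sum_j\Bigl[\frac{(s_j-1)^2}{2\tau_j^2}+\frac{s_ju_{ij}^2}{\tau_j^3}\Bigr],\qquad\int_0^1\psi_i''=J(q,p_i).\tag{7}$$

Let $\Lambda=\max_j\max\{s_j,1/s_j\}$. Each $\tau_j$ varies by a factor of at most $\Lambda$, so on $[0,1]$

$$\Lambda^{-3}J(q,p_i)\le\psi_i''\le\Lambda^3J(q,p_i).\tag{8}$$

By (7), $\psi_{\max}+\frac12\log\tau_j$ is convex. An interval on which $\tau_j$ changes by a factor $R$ thus has $b_{\psi_{\max}}\ge\frac14\log R-\frac12\log2$. It is long when $R=e^{8\kappa+6}$. Hence $\log\Lambda\le(8\kappa+6)(n+1)$.

By (8), $\psi_{\max}$ is strongly convex with modulus $\Lambda^{-3}\min_iJ(q,p_i)$. If we divide $[0,1]$ into $n+1$ equal intervals, at least one is not long. Hence
$$\min_iJ(q,p_i)\le8(2\kappa+1)(n+1)^2\Lambda^3\le e^{C(n+1)}.$$
Together with (6), this proves part (a). ∎

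### B.2 A Schedule That Starts From One Mode

Let $q=p_1$. Put $r_i=w_ip_i/(w_1p_1)$ and $\ell=\log\sum_ir_i\ge0$. Then $\pi_\beta=p_1e^{\beta\ell}/Y(\beta)$, where $Y(\beta)=\mathbb E_{p_1}e^{\beta\ell}$ increases from $Y(0)=1$ to $Y(1)=1/w_1$.

Partition $\mathbb R^d$ into cells $\Omega_i$ according to which $r_i$ is largest. Let $D_i=\|\mu_i-\mu_1\|^2/2$ and $A_i=1+D_i$. For $\nu\in\{0,2\}$ and $-1/A_i\le x\le1$, we claim

$$m_i^{(\nu)}(x):=\mathbb E_{p_1}\bigl[\ell^\nu e^{(1-x)\ell}\mathbf 1_{\Omega_i}\bigr]\le CA_i^\nu e^{-A_ix/4}.\tag{9}$$

On $\Omega_i$ we have $\ell\le\log M+\log(p_i/p_1)$, and $\log(p_i/p_1)\sim\mathcal N(-D_i,2D_i)$ under $p_1$. Exponential tilting gives $m_i^{(\nu)}(x)\le CA_i^\nu e^{-D_ix(1-x)}$. This proves (9) for $x\le1/2$. Larger $x$ follow from the bound at $x=1/2$ by monotonicity.

**The Schedule.** Let $K\ge2$. Fix $\lambda\in(1,2)$ and an integer $n\ge1$; constants may depend on $\lambda$. Put $X=12\log(NK)$ and $\gamma=(2-\lambda)/(8\lambda)$. In the variable $t=1-\beta$, take any schedule that contains the following points of $[0,1]$:

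1. the powers of $\lambda$ in $\bigcup_i[1/(\lambda A_i),\,\lambda X/A_i]$;
2. for each $i$, the points with $e^{-\gamma A_it}\in\{1/n,2/n,\dots,1\}$.

The second set has at most $Mn$ points. Since $A_1=1$, the size of the first is at most

$$\min\{(M-1)(\log_\lambda X+3),\ \log_\lambda(1+D)\}+2\le\log_\lambda T+C\log K.\tag{10}$$

**One Step.** Let step $k$ go from $t'$ to $t<t'$, and put $h=t'-t$. Call $i$ *active* if $A_it\le X$. For active $i$, the first set of points gives the following alternative:

- If $A_it\ge1/\lambda$, then $t'\le\lambda t$, so $t-h\ge8\gamma t'$.
- Otherwise $t'\le1/A_i$, so $t-h\ge-1/A_i$.

In both cases (9) yields $m_i^{(2)}(t-h)\le CA_i^2e^{-2\gamma A_it'}$.

Let $\Omega$ be the union of the active cells. Define $F=\exp(h\ell\mathbf 1_\Omega)$ and $\widetilde W_k=F/\mathbb EF$, with expectations under $\pi_{1-t'}$. Using $\mathbb EF\ge1$, $Y\ge1$, and $e^u-1\le ue^u$, we find

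$$\operatorname{Var}\widetilde W_k\le v_k:=\mathbb E(F-1)^2\le h^2\sum_{i\text{ active}}m_i^{(2)}(t-h)\le\frac Cn\sum_i\bigl(e^{-\gamma A_it}-e^{-\gamma A_it'}\bigr).\tag{11}$$

The last step holds term by term, because $\gamma A_ihe^{-\gamma A_it'}\le e^{-\gamma A_it}-e^{-\gamma A_it'}\le1/n$.

The true weight is $W_k=e^{h\ell}/\mathbb Ee^{h\ell}$, so $W_k\ge\pi_{1-t}(\Omega)\,\widetilde W_k$. By (9), $\pi_{1-t}(\Omega^c)\le Ce^{-X/4}=C(NK)^{-3}$.

**All Steps.** Let $\widetilde W=\prod_k\widetilde W_k$. The right-hand side of (11) telescopes, so $\sum_kv_k\le C/n$ and $\operatorname{Var}\widetilde W\le C/n$. Also $\widetilde W_k\ge Y(1-t')/Y(1-t)$, so $\widetilde W\ge w_1$. For $K$ above a constant, Lemma A.1(e) gives

$$\Delta(p_1,\beta)\le G_N(\widetilde W)+\frac C{(NK)^2}\le\frac C{Nn}+\frac C{(NK)^2}.\tag{12}$$

Choose $\lambda=\lambda(\epsilon)$ with $\log_\lambda2\le1+\epsilon/2$. By (10), we can take $n\ge cK$ whenever $K\ge(1+\epsilon)K_*$ and $K$ exceeds a constant $K_0$. This proves (b) for such $K$.

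If $K\le K_0$, then $T$ is bounded, so $N$ or $D$ is bounded. Use a single step. Then $W=p/p_1\ge w_1$ and $\mathbb EW^2\le e^{2D}$, which gives
$$\Delta\le\min\{\log(1/w_1),\,e^{2D}/(2w_1N)\}\le C/(NK).\qquad∎$$

## C Two Lemmas for Bimodal Targets

The first lemma limits how fast any schedule can move mass into a set.

**Lemma C.1.** *Suppose $\Delta(q,\beta)\le\Gamma/N$ with $\Gamma\ge1$. For a set $H$ of positive measure, put $y_k=-\log\pi_{\beta_k}(H)$. Then, for $k\le l$,*
$$\min\{y_k,\ \log(N/(16\Gamma))\}\le2^{l-k}\bigl(y_l+\log(32\Gamma)\bigr).$$

*Proof.* Consider step $j$, with $\alpha'=e^{-y_{j-1}}$ and $\alpha=e^{-y_j}$. If $\alpha\ge2\alpha'$, apply Lemma A.1(a, b) to $W_j$ and $g=\mathbf 1_H-\alpha'$. This gives
$$\alpha^2/4\le(2\Gamma/N)(2N\alpha'+\alpha).$$
Thus $\alpha\ge16\Gamma/N$ implies $\alpha^2\le32\Gamma\alpha'$. The same conclusion is immediate if $\alpha<2\alpha'$. Hence, as long as $y_j\le\log(N/(16\Gamma))$, the quantity $y_j+\log(32\Gamma)$ at most doubles when $j$ decreases by one. Iterate from $j=l$. ∎

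Now let $M=2$ and $D\to\infty$, and suppose $J(q,p_i)$ stays bounded for a fixed $i$. Constants may depend on this bound. Then $\Lambda$ and $\|m-\mu_i\|$ are bounded. Let $i'$ be the other index, and define
$$A:=1+D_{\mathrm{KL}}(p_{i'}\|q)\asymp D,\qquad H:=\{z:\langle\mu_{i'}-\mu_i,\,z-\mu_i\rangle>D/2\}.$$
For large $D$, Gaussian tail bounds and the formula for $p_{i'}/p_i$ give

$$p(H)\ge w_2/2,\qquad q(H)\le e^{-cD},\qquad p_{i'}/p_i\le e^{-D/2}\ \text{ outside }H.\tag{13}$$

Put $\sigma(x)=w_{i'}e^{-x}/(w_i+w_{i'}e^{-x})$ and $\rho=\sigma(1-\sigma)=-\sigma'$. Substituting $\sigma$ for $x$ shows
$$\int_0^\infty\sqrt{\rho(x)}\,dx=2\theta_i,\qquad\theta_i:=\arccos\sqrt{w_i}.$$

**Lemma C.2.** *In this setting:*

*(a) $Z(1-x/A)\to w_i+w_{i'}e^{-x}$ locally uniformly in $x\in\mathbb R$, with all derivatives. In particular, $A^{-2}\psi''(1-x/A)\to\rho(x)$.*

*(b) $\pi_\beta(H)+\pi_\beta^i(H)\le Ce^{-cD(1-\beta)}$ for $\beta\in[0,1]$.*

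*(c) $\psi''-\psi_i''\to0$ uniformly on $[1/5,4/5]$.*

*Proof.* (a) With $t=x/A$, write
$$Z(1-t)=\sum_jw_j\,\mathbb E_{p_j}\bigl[(q/p_j)^t(p_j/p)^t\bigr].$$
For $|t|\le c$, Equation (7) gives $\psi_j(1-t)=-tD_{\mathrm{KL}}(p_j\|q)+O(t^2D)$. Apply this at $t$ and $2t$. It shows that $(q/p_j)^t$ converges in $L^2(p_j)$ to $1$ for $j=i$, and to $e^{-x}$ for $j=i'$.

For $|t|\le1$, the number $\mathbb E_{p_j}(p_j/p)^t$ lies between $1$ and $e^{\kappa t}$, by Jensen's inequality and $p\ge e^{-\kappa}p_j$. Hence $(p_j/p)^t\to1$ in $L^2(p_j)$. This proves pointwise convergence. The functions are Laplace transforms, so Vitali's theorem gives the rest.

(b) We have $Z_i\ge e^{-J(q,p_i)}$ and $Z\ge w_iZ_i$ on $[0,1]$. By Hölder's inequality, both unnormalized densities give $H$ mass at most $q(H)^{1-\beta}$.

(c) Let $\beta$ be complex and within $1/10$ of $[1/5,4/5]$. Integrating the derivative of $u\mapsto u^\beta$ gives $|p^\beta-(w_ip_i)^\beta|\le10\,p_{i'}^{\operatorname{Re}\beta}$. Hence
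$$|Z(\beta)-w_i^\beta Z_i(\beta)|\le10\,Z_{i'}(\operatorname{Re}\beta)\le10e^{-cD},$$
where we used (8) and $\psi_{i'}(0)=\psi_{i'}(1)=0$. Both $Z$ and $w_i^\beta Z_i$ are bounded by one on this region and bounded below on its real points. Cauchy's estimates prove the claim. ∎

## D Proof of Theorem 4.2

For a step from $a$ to $a+h$, and $r\in\{1/2,2,3\}$, the mean value theorem for divided differences gives

$$\log\mathbb EW_k^r=\psi(a+rh)+(r-1)\psi(a)-r\psi(a+h)=\tfrac{r(r-1)}2h^2\psi''(\zeta)\tag{14}$$

for some $\zeta\in[a,a+3h]$, provided $\psi$ is finite on this interval. For part (b), write $K'=K-K_*\ge\epsilon K/(1+\epsilon)$.

### D.1 Part (b): Upper Bound

Take $q=p_1$, so that $A=A_2$. Fix a small $\eta>0$. Choose $\lambda$ so close to $2$ that (10) is eventually at most $K_*+\eta K'$, and let $n=\lfloor\eta K'\rfloor$.

Fix $R>0$. Add to the schedule of Appendix B.2 the points $t=x/A$ that divide $\int_0^R\sqrt\rho$ into $n'=\lfloor(1-4\eta)K'\rfloor$ equal parts. The resulting schedule has at most $K$ steps.

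For steps with $At'\le R$, both components are eventually active, so $\widetilde W_k=W_k$. Their lengths satisfy $Ah\to0$ uniformly. By (14) and Lemma C.2(a), their variances sum to at most $(4\theta_1^2+o(1))/n'$.

For the other steps we use (11). The terms with $i=2$ sum to at most $Ce^{-\gamma R}/n$. On $\Omega_1$ we have $\ell\le r_2\le1$, so $m_1^{(2)}\le C\,\mathbb E_{p_1}\sqrt{r_2}\le Ce^{-D/4}$. Since $\sum h^2\le C/n$, the terms with $i=1$ sum to $o(1/n)$. Altogether,
$$K'\operatorname{Var}\widetilde W\le\frac{4\theta_1^2}{1-4\eta}+\frac{Ce^{-\gamma R}}\eta+o(1),$$
with $C$ independent of $R$.

It remains to bound the third moment in Lemma A.1(e). Put $\xi_k=-\log\widetilde W_k$. Then $\xi_k\le\log\mathbb EF\le\sqrt{v_k}=O(K^{-1/2})$. Since $\widetilde W_k\ge w_1$, we also have $0\le\mathbb E\xi_k\le Cv_k$ and $\mathbb E\xi_k^2\le Cv_k$. Applying (4) to the centered $\xi_k$ gives
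$$\mathbb E(1-\widetilde W)_+^3\le\mathbb E\Bigl(\sum\xi_k\Bigr)_+^3=O(K^{-3/2}).$$
Use Lemma A.1(e) in the first inequality of (12). Letting $R\to\infty$ and then $\eta\to0$, we obtain

$$\limsup NK'\Delta^*\le2\theta_1^2.\tag{15}$$

### D.2 Part (b): Lower Bound

Consider any sequence with $\Delta\le C/(NK)$. By Theorem 4.1(a), we may pass to a subsequence on which $J(q,p_i)\to J_\infty<\infty$ for a fixed $i$. Fix $R>0$. Call a step of positive length *late* if it meets $(1-R/A,1)$. If $J_\infty>0$, call it *central* if it meets $(1/3,1/2)$.

**These Steps Are Short.** Lemma A.1(c) gives $B\le C/K\to0$. By Lemma C.2(a), $\psi''\ge c_RA^2$ on $[1-(R+1)/A,1]$. Since $b_\psi\le B$ for every step, late steps have $Ah\to0$ uniformly.

If $J_\infty>0$, then Lemma C.2(c) and (8) give $\psi''\ge cJ_\infty$ on $[1/5,4/5]$. So central steps have $h\to0$ uniformly. Moreover, $|\psi_i'''|\le C\psi_i''$ by (7). For both kinds of step, $\psi''$ is therefore constant on $[a,a+3h]$ up to a factor $1+o(1)$.

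**Their Contribution.** Let $n^\circ$ be the number of late and central steps, and let $W^\circ$ be the product of their weights. Put $V=\sum h^2\psi''(a)$, summing over these steps. By (14),
$$\log\mathbb E(W^\circ)^r=\bigl(\tfrac{r(r-1)}2+o(1)\bigr)V.$$
The case $r=1/2$ gives $V\le(8+o(1))B\to0$. The cases $r=2,3$ then give $\operatorname{Var}W^\circ=(1+o(1))V$ and $\mathbb E(W^\circ-1)^3=o(V)$. Lemma A.1(a, d) and Cauchy-Schwarz yield

$$N\Delta\ge\bigl(\tfrac12-o(1)\bigr)V\ge\frac{\bigl(\int_0^R\sqrt\rho+c\sqrt{J_\infty}\bigr)^2-o(1)}{2n^\circ},\tag{16}$$

with $c$ independent of $R$.

**Their Number.** Let $k$ be the last index with $\beta_k\le1/2$, and let the first late step start at $\beta_l=1-t$. Lemma C.2(b) gives $y_k\ge cD$ for the set $H$ of (13). By Cauchy-Schwarz,
$$p(H)^2\le\pi_{1-t}(H)\,Z(1-t)Z(1+t).$$
Since $At\le R+o(1)$, Lemma C.2(a) gives $y_l\le C_R$. Lemma C.1 with $\Gamma=1$ now shows $T\le C_R2^{l-k}$, that is, $l-k\ge K_*-C_R$.

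Steps $k+2,\dots,l$ are neither central nor late. Hence $n^\circ\le K'+C_R$. Letting $R\to\infty$ in (16) gives
$$\liminf NK'\Delta\ge\tfrac12\bigl(2\theta_i+c\sqrt{J_\infty}\bigr)^2.$$
Since $\theta_i\ge\theta_1$, comparison with (15) proves (3). For asymptotically optimal pairs it also forces $w_i=w_1$ and $J_\infty=0$. The argument applies within every subsequence, so part (b) follows. ∎

### D.3 Part (a)

Since $\Delta^*\le\log(1/w_1)$, Theorem 4.1(a) bounds $\min_iJ(q,p_i)$. Suppose that $J(q,p_i)\to J_\infty\in(0,\infty)$ along a subsequence. We may assume that $A(1-\beta_k)\to x_k\in[0,\infty]$ for each $k$. Let $l\ge1$ be the first index with $x_l<\infty$, and write
$$W=\prod_k(p/q)(z_{k-1})^{\beta_k-\beta_{k-1}}.$$

For $k>l$, the variable $A^{-1}\log(p/q)(z_{k-1})$ has moment generating function $u\mapsto Z(\beta_{k-1}+u/A)/Z(\beta_{k-1})$. By Lemma C.2(a), it converges in law to a Bernoulli variable with mean $\sigma(x_{k-1})$. The product over $k>l$ thus converges in law to a bounded variable $L\ge1$, whose law depends only on $i$ and $(x_k)$.

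For $k\le l$, Lemma C.2(b) and (13) let us couple $z_{k-1}$ with a sample from $\pi^i_{\beta_{k-1}}$. With probability tending to one, the two samples agree and lie outside $H$. Since $\beta_l\to1$, the product over $k\le l$ then equals $(w_i+o(1))U$. Here $U$ is the mean-one weight of the path $\pi^i$ over the first $l$ steps.

By (8) and (14), $\mathbb E\sqrt U\le e^{-cJ_\infty/K}$. Along a further subsequence, $U$ therefore converges in law to a variable $U_\infty$ that has mean at most one and is not almost surely equal to one. It is independent of $L$.

The variables $(\log\overline W)_+$ are uniformly integrable. Fatou's lemma and the strict conditional Jensen inequality give
$$\liminf\Delta(q,\beta)\ge-\mathbb E\log\overline{w_iLU_\infty}>-\mathbb E\log\overline{w_iL}.$$

Now start at $p_i$ instead, with $\beta_k'=0$ for $k<l$ and $\beta_k'=1-x_k/(1+D)$ for $k\ge l$. The same argument applies with $U\equiv1$. This time $W\ge w_i$, so $\log\overline W$ is uniformly integrable and $\Delta(p_i,\beta')\to-\mathbb E\log\overline{w_iL}$. Hence $\Delta(q,\beta)-\Delta^*$ stays bounded away from zero, which contradicts asymptotic optimality. ∎

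## E Proof of Theorem 4.3

We first bound $\Delta^*$ using $q_+$ and a single step. The weight $W=p/q_+$ depends only on the coordinate $z\sim\mathcal N(0,1+2D)$ along the line from $\mu_1$ to $\mu_2$. It satisfies
$$w_1e^{-z^2/2}\le W\le\sqrt{e(1+2D)}.$$
Thus $\mathbb EW^2\le C\sqrt D$. Since $(\log x)_-^2$ is convex, we also have $\mathbb E(\log\overline W)_-^2\le CD^2$.

A Chernoff bound with $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathbb P(\overline W<1/2)\le\exp(-N/(8\mathbb EW^2))$. Moreover, $\varphi(x)\le(x-1)^2+(\log x)_-\mathbf 1\{x<1/2\}$. Cauchy-Schwarz yields
$$\Delta^*\le C\sqrt D/N+CDe^{-cN/\sqrt D}\le CD^{3/2}/N.$$

Now suppose that $\Delta(q,\beta)\le2\Delta^*$ and that $J(q,p_i)$ is bounded along a subsequence. Apply Lemma C.1 with $k=0$, $l=K$, $\Gamma=CD^{3/2}$, and the set $H$ of (13). This gives
$$\min\{cD,\ \log N-C\log D\}\le C\,2^K\log D.$$
Hence $T\le C2^K\log D$, which contradicts $K_*-K-\log_2\log D\to\infty$. ∎
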